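\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,theorem,enumerate}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\proofend}{\hfill$\Box$}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\medskip}

\begin{document}

\begin{center}
{\bfseries\Large Monotone representation and oracle complexity\\[2mm]
of multidimensional $\psi$- and $M$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy and P\'ales showed that a scalar estimating equation which is uniquely solvable for every sample can be made monotone, and the corresponding loss convex. We establish this principle in every dimension. A regular system of estimating equations is uniquely solvable for all weighted samples if and only if any two values of the estimator are joined by an arc along which one varying linear combination of the equations decreases strictly for all observations. For $M$-estimators, without any differentiability, uniqueness yields arcs along which all the losses are convex. In general, these arcs are not the geodesics of any affine connection, and we determine what this costs. As $\varepsilon\to0$, minimizing such losses in $d\geq3$ variables to accuracy $\varepsilon$ has worst-case deterministic oracle complexity of exact order $d^2\log(1/\varepsilon)$, against $d\log(1/\varepsilon)$ for convex losses.
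\end{abstract}

\section{Introduction}

Let $X$ be a sample space and $\Theta$ be a parameter space. Following Huber \cite{Hub}, an $M$-estimator based on $x_1,\dots,x_n\in X$ minimizes $\sum_i\varrho(x_i,t)$ over $t\in\Theta$, while a $\psi$-estimator solves $\sum_i\psi(x_i,t)=0$. Uniqueness is usually proved by finding a convex structure. Examples are the natural parameter of an exponential family and the hyperbolic geometry of the Cauchy location--scale family. This paper asks whether such a structure must exist whenever the estimator is unique for all samples.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, ``increasing'' and ``decreasing'' are meant in the weak sense, and ``smooth'' means $C^\infty$. An arc is an injective continuous map of a nondegenerate compact interval.

\begin{Def}
A \emph{weighted sum} of a function $\psi:X\times\Theta\to\RR^k$ is a map $\sum_{i=1}^n\lambda_i\psi(x_i,\cdot)$, where $n\in\NN$, $x_i\in X$, $\lambda_i\geq0$ and $\sum_i\lambda_i=1$. We call $\psi$ \emph{regular} if
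\begin{enumerate}[(i)]
\item $X$ is a compact metric space and $\Theta\subset\RR^d$ is compact,
\item $\psi$ and $\partial_2\psi$ are defined and continuous on $X\times U$ for an open set $U\supset\Theta$,
\item the derivative of every weighted sum is injective at each of its zeros in $\Theta$.
\end{enumerate}
\end{Def}

For a real parameter, the question was answered by Barczy and P\'ales, who built on Dar\'oczy and P\'ales \cite{DP}. The following is a consequence of \cite[Theorem 2.1]{BP}.

\begin{Thm}\label{T_BP}
Let $\Theta$ be an open interval and $\psi:X\times\Theta\to\RR$ be continuously differentiable in its second variable. Suppose that every weighted sum is positive to the left and negative to the right of some point, and that $\psi(\cdot,t)$ takes both signs for each $t$. Then there is a positive function $p$ such that $t\mapsto p(t)\psi(x,t)$ is decreasing for all $x\in X$.
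\end{Thm}

If $\psi=-\partial_2\varrho$, integration gives a convex loss with the same minimizers \cite[Theorem 2.2]{BP}; see Finocchiaro and Frongillo \cite{FF} for a related result with finite $X$. Equivalently, all the losses are convex along a solution of $\gamma'=p(\gamma)$. These arguments depend on the order of the real line. The passage to multidimensional parameters is proposed in \cite[Remark 2.7]{BPax}.

Several partial substitutes are known in higher dimensions. Smooth proper losses on a full probability simplex can be made convex by a change of variables (Reid et al.\ \cite{RWS}). Mart\'{\i}nez-Legaz \cite{ML} characterized the finite families whose weighted sums have no spurious stationary points by a common first-order inequality between pairs of points. The minimax theorems of K\"onig \cite{Kon} and Ricceri \cite{Ric} lead from uniqueness to convexlikeness in the sense of Fan \cite{Fan}: each mixture of the losses at two points dominates the losses at some third point. They produce these intermediate points separately, and do not give convexity along a curve. Convexity along arcs is a classical hypothesis in optimization (see Avriel and Zang \cite{AZ}). Here it is a conclusion, with one arc serving all observations.

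The paper is organized as follows. Section \ref{S_rep} proves the monotone representation (Theorem \ref{T_mon}) and the convex representation (Theorem \ref{T_cvx}) in arbitrary dimension. Example \ref{E_conn} shows that geodesic convexity cannot be achieved in general. Section \ref{S_comp} determines the oracle complexity of smooth losses whose weighted sums have a single stationary point (Theorem \ref{T_comp}).

The upper bound in that theorem adapts the centerpoint method, used by Basu and Oertel \cite{BO}, by Rusciano \cite{Rus} on Hadamard manifolds, and by Haslebacher et al.\ \cite{HLSW} for $\ell_p$-contractions. The last two papers obtain upper bounds quadratic in the dimension, without matching lower bounds. The new part is the matching lower bound for our class. The closest lower bounds known to us, those of Nemirovsky and Yudin \cite{NY} for convex functions and of Criscitiello and Boumal \cite{CB} for hyperbolic spaces, are linear in the dimension.

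\section{Uniqueness and the decreasingness of $\psi$ along arcs}\label{S_rep}

Both representation theorems rest on one idea. We build a discrete path whose nodes are themselves values of the estimator, and we determine the weights of all nodes simultaneously as an equilibrium. The estimating equation plays the role of Walras' law. The tool is the following standard lemma, whose proof is that of Nash \cite{Nash}.

\begin{Lem}\label{L_eq}
Let $\Delta$ be the probability simplex in $\RR^m$, and let $z_1,\dots,z_l:\Delta^l\to\RR^m$ be continuous. Suppose that $\langle\lambda^i,z_i(\lambda)\rangle\leq0$ for all $i$ and all $\lambda=(\lambda^1,\dots,\lambda^l)$. Then there is a $\lambda$ for which all coordinates of all $z_i(\lambda)$ are nonpositive.
\end{Lem}

\begin{proof}
Let $z_i^+$ be the coordinatewise positive part of $z_i$, and let $\alpha_i$ be the sum of its coordinates. By Brouwer's theorem, the map $\lambda\mapsto\big((\lambda^i+z_i^+)/(1+\alpha_i)\big)_i$ has a fixed point. There $z_i^+=\alpha_i\lambda^i$, so $\|z_i^+\|^2=\alpha_i\langle\lambda^i,z_i\rangle\leq0$.
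\end{proof}

\begin{Thm}\label{T_mon}
Let $X$ be a nonempty set, $\Theta$ be a compact metric space and $\psi:X\times\Theta\to\RR^k$. Assume that
\begin{enumerate}[(a)]
\item all the maps $\psi(x,\cdot)$ are $L$-Lipschitz,
\item every weighted sum has a zero, and every $t\in\Theta$ is a zero of some weighted sum,
\item for each $t\in\Theta$, the vectors $\psi(x,t)$, $x\in X$, span $\RR^k$.
\end{enumerate}
Consider the following assertions:
\begin{enumerate}[(i)]
\item There is a $\kappa>0$ such that $\|F(t)\|\geq\kappa\dist(s,t)$ whenever $s,t\in\Theta$ and $F$ is a weighted sum with $F(s)=0$.
\item For all distinct $s,t\in\Theta$, there are a $1$-Lipschitz arc $\gamma:[0,\ell]\to\Theta$ from $s$ to $t$ and an integrable function $p:(0,\ell)\to\RR^k$ such that, for all $x\in X$, the map
\[
 (0,\ell)\ni r\mapsto\langle p(r),\psi(x,\gamma(r))\rangle
\]
is strictly decreasing.
\item Every weighted sum has exactly one zero.
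\end{enumerate}
Then $(i)\Rightarrow(ii)\Rightarrow(iii)$. If $\psi$ is regular, the three assertions are equivalent.
\end{Thm}

\begin{proof}
Assume (i) and fix $s\neq t$. By (a) and (b), all weighted sums are bounded in norm by $M:=L\operatorname{diam}\Theta$. Put $c:=\kappa^2/2$.

\emph{Step 1: pairs of points.} For $u,v\in\Theta$, let $K(u,v)\subset\RR^{2k}$ be the closure of the set of pairs $(F(u),F(v))$, where $F$ runs over the weighted sums. This set is compact and convex, and it depends continuously on $(u,v)$ in the Hausdorff metric. Hence its point of least norm is continuous in $(u,v)$. By symmetry, this point has the form $(\eta(u,v),\eta(v,u))$.

Assertion (i) gives $\|F(u)\|+\|F(v)\|\geq\kappa\dist(u,v)$. The variational inequality for the point of least norm therefore yields
\begin{equation}\label{e_pair}
 \langle\eta(u,v),F(u)\rangle+\langle\eta(v,u),F(v)\rangle\geq c\dist(u,v)^2
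\end{equation}
for every weighted sum $F$. Comparison with a weighted sum vanishing at $v$ gives $\|\eta(u,v)\|\leq L\dist(u,v)$.

\emph{Step 2: chains.} We claim that, for each $n\geq2$, there are points $s=t_0,t_1,\dots,t_n=t$ with
\begin{equation}\label{e_node}
 \langle\eta(t_i,t_{i-1})+\eta(t_i,t_{i+1}),\psi(x,t_i)\rangle\leq0,\qquad x\in X,\ 0<i<n.
\end{equation}
By the compactness of $\Theta^{n-1}$, it suffices to achieve this for finitely many $x_1,\dots,x_m$. For $\lambda^1,\dots,\lambda^{n-1}\in\Delta$, let $t_i$ be the zero of $\sum_j\lambda^i_j\psi(x_j,\cdot)$. It is unique and continuous in $\lambda^i$ by (i). Let the $j$-th coordinate of $z_i(\lambda)$ be the left hand side of \eqref{e_node} with $x=x_j$. Then $\langle\lambda^i,z_i(\lambda)\rangle=0$, and Lemma \ref{L_eq} proves the claim.

Set $\delta_i:=\dist(t_i,t_{i+1})$ and $p_i:=\eta(t_i,t_{i+1})$ for $i<n$, and $p_n:=-\eta(t_n,t_{n-1})$. By \eqref{e_pair} and \eqref{e_node}, every weighted sum satisfies
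\begin{equation}\label{e_chain}
 \langle p_i,F(t_i)\rangle-\langle p_{i+1},F(t_{i+1})\rangle\geq c\,\delta_i^2,\qquad 0\leq i<n.
\end{equation}

\emph{Step 3: estimates independent of $n$.} Let $D:=\sum_i\delta_i^2>0$ and $\ell_n:=\sum_i\delta_i$. Take weighted sums $F_s$ and $F_t$ vanishing at $s$ and $t$, respectively. Sum \eqref{e_chain} for $F_s$ over the indices below $i$, and for $F_t$ over the remaining indices. This gives
\[
 cD\leq\langle p_i,F_t(t_i)-F_s(t_i)\rangle\leq2LM\delta_i,\qquad 0\leq i<n.
\]
Thus $\delta_i\geq D/C$, where $C:=2LM/c$. Multiplying by $\delta_i$ and summing, we get $\ell_n\leq C$. Hence $nD/C\leq C$, and so $\max_i\delta_i\leq C/\sqrt n$.

Let $r_i:=\sum_{j<i}\delta_j$. On $[r_i,r_{i+1})$, define $\gamma_n:=t_i$ and $q_n:=Cp_i/(cD)$, and put $\gamma_n:=t$ on $[\ell_n,C]$. Then
\begin{equation}\label{e_L1}
 \int_0^{\ell_n}\|q_n(r)\|\,\mathrm{d}r\leq CL/c .
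\end{equation}
By \eqref{e_chain}, the step function $g_n(x,r):=\langle q_n(r),\psi(x,\gamma_n(r))\rangle$ drops by at least $C\delta_i^2/D\geq\delta_i$ at each interior node $r_{i+1}$.

\emph{Step 4: the limit.} We have $\dist(\gamma_n(r),\gamma_n(r'))\leq|r-r'|+C/\sqrt n$. Along a subsequence, therefore, $\ell_n\to\ell\geq\dist(s,t)$ and $\gamma_n$ converges uniformly to a $1$-Lipschitz map $\gamma$ with $\gamma(0)=s$ and $\gamma(\ell)=t$.

By (c) and compactness, there is a finite set $X_0\subset X$ such that $\psi(X_0,u)$ spans $\RR^k$ for every $u\in\Theta$. The functions $g_n(x,\cdot)$ are decreasing and bounded in $L^1$, so they are uniformly bounded on compact subsets of $(0,\ell)$. By Helly's selection theorem, we may assume that they converge pointwise on $(0,\ell)$ for all $x\in X_0$. The spanning property then forces $q_n(r)$ to converge to some $p(r)$ for each $r\in(0,\ell)$. The function $p$ is integrable by \eqref{e_L1} and Fatou's lemma, and
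\[
 \langle p(r),\psi(x,\gamma(r))\rangle-\langle p(r'),\psi(x,\gamma(r'))\rangle\geq r'-r,\qquad x\in X,\ 0<r<r'<\ell .
\]

\emph{Step 5: injectivity, and $(ii)\Rightarrow(iii)$.} Let $\gamma$ and $p$ be as in (ii), except that $\gamma$ need not be injective. Suppose that a weighted sum $F$ vanishes at $\gamma(a)$ and $\gamma(b)$, where $a<b$. The function $g:=\langle p,F\circ\gamma\rangle$ is strictly decreasing on $(a,b)$, so it is bounded away from zero near at least one endpoint. On the other hand,
\[
 |g(r)|\leq L\|p(r)\|\min(r-a,b-r),
\]
which contradicts the integrability of $p$. By (b), this shows that $\gamma$ is injective, completing the proof of (ii). With $a=0$ and $b=\ell$, it shows that (ii) implies (iii).

\emph{Step 6: $(iii)\Rightarrow(i)$ for regular $\psi$.} If (i) fails, there are weighted sums $F_n$ and points $s_n\neq t_n$ with $F_n(s_n)=0$ and $\|F_n(t_n)\|<\|t_n-s_n\|/n$. We may assume that $s_n\to s$, $t_n\to t$ and $(t_n-s_n)/\|t_n-s_n\|\to e$. The convex hull of a compact subset of a Euclidean space is compact. So we may also assume that $(F_n(s),F_n(t),F_n'(s))$ converges to $(F(s),F(t),F'(s))$ for a weighted sum $F$. By equicontinuity, $F(s)=F(t)=0$, whence $s=t$. The equicontinuity of the derivatives now gives $F'(s)e=0$, contradicting regularity.
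\end{proof}

The second half of (b) says that $\Theta$ is the range of the estimator. For compact $X$ and continuous $\psi$ this range is closed, so one can simply replace $\Theta$ by it. Condition (c) excludes redundant equations. If $k=1$ and $\Theta$ is an interval, then $\gamma$ traverses a segment and $p\circ\gamma^{-1}$ plays the role of the multiplier in Theorem \ref{T_BP}.

For $M$-estimators, continuity of the losses is enough.

\begin{Thm}\label{T_cvx}
Let $X$ be a nonempty set, $\Theta$ be a metric space and $\varrho:X\times\Theta\to\RR$. Assume that each $\varrho(x,\cdot)$ is continuous with compact sublevel sets, and that every $t\in\Theta$ minimizes some weighted sum of $\varrho$. Then the following assertions are equivalent:
\begin{enumerate}[(i)]
\item Every weighted sum has exactly one global minimizer.
\item Every weighted sum has exactly one local minimizer.
\item Every weighted sum has at most countably many global minimizers, and any two distinct points of $\Theta$ are joined by an arc $\gamma:[0,1]\to\Theta$ such that $r\mapsto\varrho(x,\gamma(r))$ is convex for all $x\in X$.
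\end{enumerate}
\end{Thm}

\begin{proof}
Weighted sums have compact sublevel sets, so they attain their minima. Hence (ii) implies (i).

Assume (iii). Let $t$ be a global minimizer and $s\neq t$ be a local minimizer of a weighted sum $f$. On the arc from $s$ to $t$, the convex function $f\circ\gamma$ has a local, hence global, minimum at $0$. It is therefore identically $\min f$, which gives uncountably many minimizers. Thus (iii) implies (ii).

Assume (i), and fix $s\neq t$, $n\geq2$ and $x_1,\dots,x_m\in X$. The minimizer $\vartheta(\lambda)$ of $\sum_j\lambda_j\varrho(x_j,\cdot)$ lies in the compact set $\{u:\min_j\varrho(x_j,u)\leq\max_j\varrho(x_j,s)\}$. Since $\vartheta$ has a closed graph, it is continuous on $\Delta$. Put $t_0:=s$, $t_n:=t$ and $t_i:=\vartheta(\lambda^i)$ for $0<i<n$, and let
\[
 z_i(\lambda):=\big(2\varrho(x_j,t_i)-\varrho(x_j,t_{i-1})-\varrho(x_j,t_{i+1})\big)_{j=1}^m .
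\]
The minimality of $t_i$ gives $\langle\lambda^i,z_i(\lambda)\rangle\leq0$. By Lemma \ref{L_eq}, there is a chain for which all the sequences $i\mapsto\varrho(x_j,t_i)$ are convex. Such a chain lies in the compact set
\[
 K:=\{u\in\Theta:\varrho(x_1,u)\leq\max(\varrho(x_1,s),\varrho(x_1,t))\}.
\]
Keeping $x_1$ fixed and using compactness, we obtain a chain $(t^{(n)}_i)_{i=0}^n$ in $K$ that works for all $x\in X$.

Let $\gamma(r)$ be the limit of $t^{(n)}_{\lfloor rn\rfloor}$ along a fixed free ultrafilter on $\NN$. Then $\gamma(0)=s$ and $\gamma(1)=t$. The three-point convexity inequality passes to the limit, so $f\circ\gamma$ is convex for every weighted sum $f$.

It remains to show that $\gamma$ is an arc. For $u\in\Theta$, let $f_u$ be a weighted sum whose unique minimizer is $u$. Let $u=\gamma(r)$. A real convex function on $[0,1]$ is upper semicontinuous, so every cluster point of $\gamma(r')$ as $r'\to r$ minimizes $f_u$. Since $K$ is compact, $\gamma$ is continuous at $r$. If $\gamma(a)=\gamma(b)=u$ with $a<b$, then the convexity of $f_u\circ\gamma$ gives $\gamma=u$ on $[a,b]$. The convex functions $f_s\circ\gamma$ and $f_t\circ\gamma$ are then constant, and hence minimal, on $[a,b]$. Thus $s=u=t$, a contradiction.
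\end{proof}

The assumption that every point is a minimizer cannot be omitted, as a single loss with a spurious local minimum shows. If the set of all minimizers is closed, the theorem applies to that set. If single observations do not determine the estimator, one may take for $X$ a convex set of admissible weighted samples.

The next example shows that the arcs cannot in general be obtained from a smooth change of variables, a Riemannian metric, or even an affine connection.

\begin{Ex}\label{E_conn}
Consider the following six losses on $\RR^2$:
\[
 t_1\pm(t_1^2-t_2^2),\qquad -t_1+\tfrac32\|t\|^2\pm2t_1t_2,\qquad \pm t_2+\|t\|^2 .
\]
A weighted sum has the form $f(t)=\langle a,t\rangle+Q(t)$, where $Q$ is a quadratic form whose Hessian has norm at most $5$. If $a=0$, the first two pairs have equal total weight, and $Q$ is positive definite because $3/2>\sqrt2$. By compactness, there is a $\delta>0$ such that $Q$ is positive definite whenever $\|a\|<\delta$.

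Restrict the losses to a closed disc about $0$ of radius less than $\delta/10$. If $\|a\|\geq\delta$, then $f$ has no critical point in the disc, and a minimizer $s$ lies on the boundary with $\nabla f(s)=-\nu s$ and $\nu>5$. The strict convexity of $f+\nu\|\cdot\|^2/2$ shows that $s$ is the only minimizer. Hence all weighted sums have unique minimizers, and Theorem \ref{T_cvx} applies to the compact set $\Theta$ of these minimizers. This set is a neighbourhood of $0$, since the gradients at $0$ are $(\pm1,0)$ and $(0,\pm1)$.

Suppose that all six losses are convex along the geodesics of an affine connection near $0$. The geodesic leaving $0$ with velocity $v$ satisfies $\gamma_1''(0)=2q(v)$ for a quadratic form $q$. The first four losses give
\[
 |v_1^2-v_2^2|\leq q(v)\leq\tfrac32\|v\|^2-2|v_1v_2|,\qquad v\in\RR^2 .
\]
The coordinate directions show that the trace of $q$ is at least $2$. The two diagonals show that it is at most $1$, a contradiction.
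\proofend
\end{Ex}

\section{Oracle complexity of unimodal $M$-estimators}\label{S_comp}

In this section $\Theta:=[0,1]^d$. A point $s\in\Theta$ is \emph{stationary} for $f$ if $\langle\nabla f(s),u-s\rangle\geq0$ for all $u\in\Theta$.

\begin{Def}
A loss $\varrho:X\times\Theta\to\RR$ is \emph{unimodal} if $X$ is a compact metric space, $\varrho$ and $\partial_2\varrho$ are continuous, $\|\partial_2\varrho\|\leq1$, and every weighted sum has exactly one stationary point.
\end{Def}

A deterministic \emph{method} knows $\varrho$, but has access to the weighted sum $f$ only by evaluating $(f,\nabla f)$ at adaptively chosen points. Each evaluation is one pass through the data, and all other computation is free. Let $\Comp_d(\varepsilon)$ be the least number of evaluations with which, for every unimodal $\varrho$, some method always finds a point $s$ with $f(s)\leq\min f+\varepsilon$. For convex losses, the corresponding number has order $d\log(1/\varepsilon)$ as $\varepsilon\to0$, see \cite{NY}.

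\begin{Thm}\label{T_comp}
For each $d\geq3$, there is an $\varepsilon_0(d)>0$ such that
\[
 \frac{d^2}{36}\log_2\frac1\varepsilon\leq\Comp_d(\varepsilon)\leq d(d+1)\ln\Big(1+\frac{\sqrt d}{\varepsilon}\Big)+1,\qquad0<\varepsilon\leq\varepsilon_0(d).
\]
The upper bound holds for all $d\in\NN$ and $\varepsilon>0$. The lower bound holds already for finite $X$ and smooth losses, even if each evaluation reveals the germ of $f$.
\end{Thm}

\noindent{\bf Proof of the upper bound.}
For a nonempty finite set $T\subset\Theta$, let $T(s,v)$ consist of those $t\in T$ for which some weighted sum $g$ satisfies $\nabla g(s)=v$ and $g(t)\leq g(s)-\varepsilon/2$. We claim that there is an $s$ with $|T(s,v)|\leq\frac{d}{d+1}|T|$ for all $v$.

Otherwise, choose a violating vector $v(s)$ for each $s$. Triangulate $\Theta$, and let $V$ be the piecewise affine interpolant of $v$ at the vertices. Brouwer's theorem, applied to the projection of $s-V(s)$ onto $\Theta$, gives a point $s$ with $\langle V(s),u-s\rangle\geq0$ for all $u\in\Theta$. Write $s=\sum_{i=0}^d\lambda_is_i$ in a simplex of the triangulation. Each of the $d+1$ sets $T(s_i,v(s_i))$ misses fewer than $|T|/(d+1)$ points of $T$. So they share a point $t$, with witnesses $g_0,\dots,g_d$. As the mesh tends to zero, equicontinuity shows that $g:=\sum_i\lambda_ig_i$ satisfies
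\[
 \nabla g(s)=V(s)+o(1),\qquad g(s)-g(t)\geq\varepsilon/2-o(1).
\]
Along a subsequence, $t$ is constant, $s\to s^*$, and $(\nabla g(s^*),g(s^*)-g(t))$ converges. As in Step 6 of the proof of Theorem \ref{T_mon}, the limit is realized by a weighted sum. For this sum, $s^*$ is stationary but is not a minimizer. Since a minimizer is also stationary, this contradicts unimodality and proves the claim.

Start with a grid $T$ of $\lceil\sqrt d/\varepsilon\rceil^d$ points that comes within $\varepsilon/2$ of every point of $\Theta$. Repeatedly evaluate at a point $s$ given by the claim, and replace $T$ by $T(s,\nabla f(s))$. The set becomes empty after at most $(d+1)\ln|T|+1$ steps. When a grid point $t$ nearest to the minimizer is discarded, we have $f(s)<f(t)+\varepsilon/2\leq\min f+\varepsilon$. The method returns the best point evaluated.
\proofend\medskip

For the lower bound, we first construct a convex problem with at most $d^2$ possible answers that takes order $d\log d$ evaluations. We then nest $m$ copies of it while preserving unimodality. Finally, a change of variables ensures that $d-1$ levels of nesting increase the Lipschitz constant only by a factor of order $d^2$.

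Put $n:=d-1$, let $K=2^b$ be the largest power of $2$ not exceeding $d$, and set $N:=K^2$ and $Q:=bK/2$. The next lemma uses a resisting oracle in the manner of \cite{NY}.

\begin{Lem}\label{L_puz}
There are constants $R\in(0,1)$ and $\Lambda>3$, points $a_1,\dots,a_N$ in the open unit ball of $\RR^n$ whose closed $R$-neighbourhoods $U_1,\dots,U_N$ are disjoint, and a finite family $\cG$ of smooth functions $g:\RR^n\to[0,\Lambda]$ with labels $i(g)\in\{1,\dots,N\}$, having the following properties.
\begin{enumerate}[(a)]
\item Each $g$ is convex on $\{\|u\|\leq3\}$. For $\|u\|\geq3$, all $g$ equal one increasing function of $\|u\|$, which is $\Lambda$ for $\|u\|\geq4$.
\item If $i=i(g)$, then $g(u)=3\|u-a_i\|^2/R^2$ on $U_i$, and $g>3$ outside $U_i$.
\item Given points $y_1,\dots,y_Q\in\RR^n$ one at a time, one can choose $\cG\supset\cG_1\supset\dots\supset\cG_Q$, with $\cG_j$ depending only on $y_1,\dots,y_j$, such that all $g\in\cG_j$ coincide near $y_j$ and satisfy $y_j\notin U_{i(g)}$, and $\cG_Q$ has two members with different labels.
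\end{enumerate}
\end{Lem}

\begin{proof}
The labels will be the binary words of length $2b$. For a word $w$ of length at most $2b$, let $a_w:=(\xi_w,\xi_w^2,\dots,\xi_w^n)$, where $\xi_w:=\sum_jw_j\xi_j$. The numbers $\xi_j>0$ are chosen successively, with $\sum_j\xi_j<1/2$, so that words of equal length give distinct points.

Let $S$ be a nonempty set of at most $K\leq n+1$ words of the same length. The points $a_w$, $w\in S$, are affinely independent. Extend their barycentric coordinates to affine functions $\beta_{S,w}$ on $\RR^n$ with sum $1$, and call $c_{S,w}:=6|S|\beta_{S,w}-3$ a \emph{cut}. At every point of $\RR^n$, one of the cuts $c_{S,w}$, $w\in S$, is at least $3$. Moreover, $c_{S,w}(a_{w'})=-3$ for $w'\in S\setminus\{w\}$. By choosing the later numbers $\xi_j$ small enough, we ensure that $c_{S,w}(a_v)\leq-2$ for every label $v$ with a prefix in $S\setminus\{w\}$.

Put $c_0(u):=\|u\|^2-3$. Choose $R$ so small that the balls $U_v$ are disjoint, and that $c<-1$ on $U_v$ whenever $c$ is $c_0$ or a cut with $c(a_v)\leq-2$. Let $B-1\geq1$ be an upper bound for $c_0$ and all cuts on $\{\|u\|\leq4\}$.

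Let $\omega$ be a smooth even convex function with $\omega(y)=|y|$ for $|y|\geq1$, and let $M(\alpha,\beta):=(\alpha+\beta+\omega(\alpha-\beta))/2$. Then $M$ is convex and increasing in each variable, $\max\leq M\leq\max+1$, and $M=\max$ when $|\alpha-\beta|\geq1$.

The members of $\cG$ are indexed by a label $v$ and cuts $c_1,\dots,c_Q$ with $c_j(a_v)\leq-2$. On $\{\|u\|\leq4\}$, define
\[
 G_{Q+1}(u):=\|u-a_v\|^2/25,\qquad G_j:=M(c_j,G_{j+1})/B,\quad j=Q,\dots,0.
\]
These functions are smooth and convex, with values in $[0,1]$. On $U_v$ we have $G_0=G_{Q+1}/B^{Q+1}$, and $G_0=c_0/B$ for $\|u\|\geq\sqrt5$. Multiply $G_0$ by the constant required in (b), which is the same for all members. Then modify the common radial part on $\{\|u\|\geq3\}$ so that it stays smooth and increasing and equals a constant $\Lambda$ for $\|u\|\geq4$. This gives (a), and (b) follows by convexity.

For (c), start with the set $S$ of all $K$ words of length $b$. On receiving $y_j$, choose $w\in S$ with $c_{S,w}(y_j)\geq3$, set $c_j:=c_{S,w}$, and delete $w$ from $S$. Whenever $K/2$ words remain, replace each by its two extensions. Let $\cG_j$ consist of the members whose first $j$ cuts are those chosen.

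If $\|y_j\|<3$, then $G_j=c_j/B$ near $y_j$, so these members coincide there. Otherwise they coincide near $y_j$ with the common radial function. Also $y_j\notin U_{i(g)}$, because $c_j<-1$ on that ball. After $Q$ steps, $S$ consists of $K\geq2$ labels, and each of them forms a member of $\cG_Q$ together with $c_1,\dots,c_Q$.
\end{proof}

\noindent{\bf Proof of the lower bound.}
\emph{Step 1: the losses.} Let $c:=3/R^2$, and let $C$ bound $\|\nabla g\|$ for all $g\in\cG$. Fix $r>0$ with $r\leq1/(2N)$ and $25ncr^2\leq1/2$. Then $r\leq1/8$ and $5\sqrt n\,r<R$. Put
\[
 \theta:=cr/\Lambda,\qquad\mu:=\min(1/4,\,1/\Lambda,\,\theta/C).
\]
These constants depend only on $d$. For $m\in\NN$, let
\[
 P:=(m+1)/\mu,\qquad\tau:=P+1,\qquad H:=m\tau+(m+2)P,
\]
and choose $\zeta>0$ with $10\sqrt n\,\zeta\leq\theta$ and $\zeta((H+1)^2+25n)\leq1$.

Let $\sigma$ be smooth and convex, with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. Let $\chi$ be smooth and decreasing, with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. For $h\in\RR$ and $w\in[0,\Lambda]$, define
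\[
 E(h,w):=\tfrac1P\,\sigma\big(h-P+Pw/\Lambda\big)+\sigma\big(h-\tau+\sigma(w-1)\big)-\chi(w)\sigma(h-\tau).
\]
The last two terms cancel for $w\leq1/2$, and the last term vanishes if $w\geq1$ or $h\leq\tau$. Using also $P\geq\Lambda$ and $\sigma(2)\geq1$, we obtain the following.
\begin{enumerate}
\item[(E1)] $E$ is increasing in each variable and vanishes for $h\leq0$.
\item[(E2)] $E$ is convex on each of the sets $\{h\leq\tau\}$, $\{w\leq1/2\}$ and $\{w\geq1\}$.
\item[(E3)] Let $h\geq\tau$. Then $\partial_2E\geq1/\Lambda$, with equality for $w\leq1/2$. For $w\geq3$, we have $\partial_2E\leq2$ and $\partial_1E\geq1$.
\item[(E4)] The difference $E(h,w)-\sigma(h-P)/P$ is nonnegative. It is at most $1$ for $w\leq1/2$, and at least $h-\tau$ for $w\geq3$.
\end{enumerate}

Let $X:=\cG^m$ and $D:=[-5,5]^n$. For $x=(g_1,\dots,g_m)$ and $u\in D$, put $u_0:=u$ and $u_j:=(u_{j-1}-a_{i(g_j)})/r$. On $[0,H+1]\times D$, define
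\begin{equation}\label{e_f}
 f_x(h,u):=-\mu h+\sigma(h-H)+\zeta(h^2+\|u\|^2)+\sum_{j=1}^mE\big(h-(j-1)\tau,\,g_j(u_{j-1})\big).
\end{equation}
We call the $j$-th summand \emph{level $j$}. Since $R/r>4$ and $U_i\subset\{\|u\|<2\}$, we have
\begin{equation}\label{e_out}
 u_{j-1}\notin U_{i(g_j)}\quad\Longrightarrow\quad\|u_l\|>4\ \text{ for all }l\geq j.
\end{equation}
In this case, all levels after the $j$-th have second argument $\Lambda$ in a neighbourhood of $u$.

\emph{Step 2: unimodality.} Let $f=\sum_x\lambda_xf_x$ be a weighted sum. Its outward normal derivative is positive on every face of the box. Indeed, $\partial_hf=-\mu$ at $h=0$, $\partial_hf\geq1-\mu$ at $h=H+1$, and $\nabla_uf=2\zeta u$ on $\partial D$. Hence no boundary point is stationary, and $\nabla f$ has Brouwer degree $1$. It suffices to show that the Hessian is positive definite at every critical point, for then each critical point contributes $1$ to the degree.

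Let $(h,u)$ be a critical point and $J:=\min(m,\lfloor h/\tau\rfloor)$. Suppose first that $J\geq1$. By $\partial_hf=0$, (E1) and (E3), the elements $x$ with $g_J(u_{J-1})\geq3$ have total weight at most $\mu$. By \eqref{e_out}, every other $x$ satisfies $u_{l-1}\in U_{i(g_l)}$ for all $l\leq J$. As the balls are disjoint, all these $x$ have the same first $J$ labels $i_1,\dots,i_J$.

Call $x$ \emph{heavy} if its first $J$ labels are $i_1,\dots,i_J$. The heavy elements have total weight at least $1-\mu$. They share the vectors $u_0,\dots,u_J$, which we denote by $v_0,\dots,v_J$, and $v_{l-1}\in U_{i_l}$ for $l\leq J$.

We claim that $\|v_J\|<3$. Suppose not, and move $u$ with velocity $r^{J-1}v_J/\|v_J\|$, so that $u_{l-1}$ moves with speed $r^{J-l}$. We estimate the derivative of each $f_x$.
\begin{itemize}
\item Let $l<J$, and suppose that the first $l$ labels of $x$ are $i_1,\dots,i_l$. Then $g_l(u_{l-1})=cr^2\|v_l\|^2<1/2$ and $\|\nabla g_l(u_{l-1})\|\leq4cr$. By (E3), all such levels together contribute at most $4\theta r/(1-r)\leq\theta$ in absolute value.
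\item Let $x$ be heavy. Level $J$ contributes at least $2cr\|v_J\|/\Lambda\geq6\theta$. Level $J+1$, if present, contributes a nonnegative amount by Lemma \ref{L_puz}(a). Later levels contribute nothing by \eqref{e_out}.
\item Let $x$ be not heavy, and let $l\leq J$ be the first index with $i(g_l)\neq i_l$. Then $u_{l-1}=v_{l-1}\notin U_{i(g_l)}$. Level $l$ contributes at least $-2C$ by (E3), and later levels contribute nothing.
\end{itemize}
The term $\zeta\|u\|^2$ contributes at least $-\theta$. So the derivative of $f$ is at least
\[
 5\theta(1-\mu)-\mu(\theta+2C)-\theta\geq\theta/2>0,
\]
a contradiction. If $J=0$, the claim holds with $v_0:=u$, since otherwise the radial derivative of $f$ is at least $2\zeta\|u\|>0$.

We now check that every level $l$ of every $f_x$ is convex near $(h,u)$. If $l>J+1$, it vanishes there. Let $l\leq J+1$. If the first $l-1$ labels of $x$ are not $i_1,\dots,i_{l-1}$, then the level locally equals $E(h-(l-1)\tau,\Lambda)$, which is convex. Otherwise $\|u_{l-1}\|<3$, so $g_l$ is convex near $u_{l-1}$, and one of the following holds:
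\begin{itemize}
\item $l=J+1$, and $h-(l-1)\tau<\tau$;
\item $l\leq J$, $i(g_l)=i_l$, and $g_l(u_{l-1})<9cr^2\leq1/2$;
\item $l\leq J$, $i(g_l)\neq i_l$, and $g_l(u_{l-1})>3$.
\end{itemize}
In each case, (E1) and (E2) give local convexity. Hence the Hessian of $f$ at $(h,u)$ is at least $2\zeta I$, as required.

\emph{Step 3: near-minimizers determine the last label.} Let
\[
 \varphi(h):=-\mu h+\sigma(h-H)+\frac1P\sum_{j=1}^m\sigma\big(h-(j-1)\tau-P\big).
\]
Then $\varphi'\geq-\mu$ everywhere, and $\varphi'\leq-1/P$ on $[0,H]$. At the point $u$ with $u_m=0$, all the vectors $u_j$ have norm less than $2$, so $g_j(u_{j-1})\leq1/2$ for all $j$. By (E4), $\min f_x\leq\varphi(H)+m+1$. If instead $u_{m-1}\notin U_{i(g_m)}$, then (E4) gives
\[
 f_x(h,u)\geq\varphi(h)+\max(0,h-m\tau)\geq\varphi(m\tau)\geq\varphi(H)+m+2.
\]
Consequently, $f_x(h,u)<\min f_x+1$ implies $u_{m-1}\in U_{i(g_m)}$.

\emph{Step 4: the adversary.} Divide $mQ$ evaluations into $m$ stages of length $Q$. In stage $j$, the components $g_1,\dots,g_{j-1}$ have been fixed, so an evaluation point $(h,u)$ determines $u_{j-1}$. Feed this vector to Lemma \ref{L_puz}(c). By \eqref{e_out}, all the functions $f_x$ with $g_j$ in the resulting family and $g_{j+1},\dots,g_m$ arbitrary have the same germ at $(h,u)$. Answer with that germ. At the end of stage $j<m$, fix any $g_j\in\cG_Q$.

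After stage $m$, there remain two elements of $X$ that are consistent with all the answers, agree in their first $m-1$ components, and have different last labels. By Step 3, no point has error less than $1$ for both.

\emph{Step 5: a change of variables.} Let $m=nq$ with $q\in\NN$, let $\beta:=2^{-1/n}$, and define, for $i=1,\dots,N$,
\[
 V_i(u):=a_i+ru,\qquad W_i(y):=\Big(\beta y_2,\dots,\beta y_n,\ \pm\frac{y_1}{2N}-5+\frac{10i-5}{N}\Big).
\]
The sign is chosen so that the common linear part $A$ of the maps $W_i$ has positive determinant. Each of the families $(V_i(D))_i$ and $(W_i(D))_i$ consists of disjoint boxes in the interior of $D$.

There is a smooth diffeomorphism $\Xi$ of $D$, equal to the identity near $\partial D$, with $\Xi\circ W_i=V_i$ on a neighbourhood of $D$ for all $i$. This is the usual disc theorem (cf.\ Hirsch \cite[Chapter 8]{Hir}). To see it, deform $(W_i)$ smoothly into $(V_i)$ through affine bijections under which the images of $D$ stay disjoint and interior. One shrinks the boxes, adjusts their linear parts within the connected group $GL^+_n(\RR)$, moves their centres without collision (here $n\geq2$ is used), and expands them. Then one cuts off the velocity fields near the moving boxes and integrates.

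Let $\Phi_0$ be the identity of $D$. Let $\Phi_{j+1}$ equal $V_i\circ\Phi_j\circ W_i^{-1}$ on $W_i(D)$ for each $i$, and $\Xi$ elsewhere. By induction, each $\Phi_j$ is a smooth diffeomorphism of $D$ that is the identity near $\partial D$. Since $r\|A^{-1}\|=2Nr\leq1$, we have $\|\Phi_j'\|\leq\sup\|\Xi'\|$ for all $j$.

Substitute $u=\Phi_m(y)$ in \eqref{e_f}, and let $i_1,\dots,i_m$ now denote the labels of $x$. The function $g_{j+1}(u_j)$ is locally constant unless $\|u_j\|\leq4$, and in that case
\[
 u_j=\Phi_{m-j}\circ W_{i_j}^{-1}\circ\dots\circ W_{i_1}^{-1}(y).
\]
We have $\|A\|\leq1$ and $A^n=\pm\beta^{n-1}(2N)^{-1}I$. Therefore $\|A^{-j}\|\leq(4N)^q\leq2^{4bq}$ for $j\leq m$. Also, with constants depending only on $d$, we have $H=O(q^2)$, $\partial_1E=O(1)$, and $\partial_2E=O(q^2)$ for $h\leq H+1$. It follows that
\[
 \varrho(x,t):=2^{1-5bq}\,f_x\big((H+1)t_1,\ \Phi_m(10t_2-5,\dots,10t_d-5)\big),\qquad t\in[0,1]^d,
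\]
has gradient of norm $O(q^32^{-bq})$, which is at most $1$ for large $q$. By Step 2, the loss $\varrho$ is then unimodal.

Finally, for small $\varepsilon$, let $q:=\lfloor\log_2(1/\varepsilon)/(5b)\rfloor\geq5$. Then $\varepsilon<2^{1-5bq}$, so by Step 4 no method reaches accuracy $\varepsilon$ with $mQ$ evaluations. Since $n\geq2d/3$, $K>d/2$ and $bq\geq\frac16\log_2(1/\varepsilon)$, we obtain
\[
 \Comp_d(\varepsilon)>mQ=\frac{nKbq}{2}\geq\frac{d^2}{36}\log_2\frac1\varepsilon .
\]
\proofend

\section{Concluding remarks}

The principle of Barczy and P\'ales holds in every dimension once the parameter interval is replaced by arcs in the range of the estimator. Uniqueness for all weighted samples forces regular estimating equations to be simultaneously monotone along such arcs, and continuous losses to be simultaneously convex. This structure is strictly weaker than geodesic convexity. For unimodal losses at high accuracy, the worst-case number of passes through the data exceeds that of convex optimization by a factor of exact order $d$.

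Theorem \ref{T_comp} counts evaluations only, and its lower bound concerns deterministic methods. We have not determined the randomized complexity, nor whether the arcs can be chosen to depend continuously on their endpoints.

\begin{thebibliography}{99}

\bibitem{AZ} M.~Avriel and I.~Zang. Generalized arcwise-connected functions and characterizations of local-global minimum properties. {\em J. Optim. Theory Appl.}, 32:407--425, 1980.

\bibitem{BPax} M.~Barczy and Zs.~P\'ales. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240, 2024.

\bibitem{BP} M.~Barczy and Zs.~P\'ales. Monotone representation and measurability of generalized $\psi$-estimators. arXiv:2412.02783, 2024.

\bibitem{BO} A.~Basu and T.~Oertel. Centerpoints: a link between optimization and convex geometry. arXiv:1511.08609, 2015.

\bibitem{CB} C.~Criscitiello and N.~Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. In {\em Proc. 36th Conference on Learning Theory}, 2023.

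\bibitem{DP} Z.~Dar\'oczy and Zs.~P\'ales. On comparison of mean values. {\em Publ. Math. Debrecen}, 29:107--115, 1982.

\bibitem{Fan} K.~Fan. Minimax theorems. {\em Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{FF} J.~Finocchiaro and R.~Frongillo. Convex elicitation of continuous properties. In {\em Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{HLSW} S.~Haslebacher, J.~Lill, P.~Schnider, and S.~Weber. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.

\bibitem{Hir} M.~W. Hirsch. {\em Differential Topology}. Springer, New York, 1976.

\bibitem{Hub} P.~J. Huber. Robust estimation of a location parameter. {\em Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{Kon} H.~K\"onig. A general minimax theorem based on connectedness. {\em Arch. Math. (Basel)}, 59:55--64, 1992.

\bibitem{ML} J.~E. Mart\'{\i}nez-Legaz. What is invexity with respect to the same $\eta$? {\em Taiwanese J. Math.}, 13(2B):753--755, 2009.

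\bibitem{Nash} J.~Nash. Non-cooperative games. {\em Ann. of Math.}, 54:286--295, 1951.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, New York, 1983.

\bibitem{RWS} M.~Reid, R.~Williamson, and P.~Sun. The convexity and design of composite multiclass losses. arXiv:1206.4663, 2012.

\bibitem{Ric} B.~Ricceri. On a minimax theorem: an improvement, a new proof and an overview of its applications. {\em Minimax Theory Appl.}, 2:99--152, 2017.

\bibitem{Rus} A.~Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2018.

\end{thebibliography}

\end{document}
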